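# A Short Proof of the Orthogonality Criterion for Blind SINR Maximization by EASI

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a full-rank linear mixture of independent complex sources in white circular Gaussian noise. Huovinen, Shahed hagh ghadam and Valkama showed that the filters maximizing the signal-to-interference-and-noise ratio (SINR) can be scaled to form a stationary point of the equivariant adaptive source separation (EASI) algorithm, with cubic nonlinearity, exactly when the mixing matrix has orthogonal columns. This paper gives a short, self-contained proof. Necessity is read off from one classical covariance identity. Sufficiency follows from independence of the outputs, and the same argument covers blind maximal ratio combining. No eigenvectors or fourth-order moments are computed. The sources need not be circular, and only the third moments needed to define the mean update are assumed.

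***Index Terms***: Independent Component Analysis, Additive Noise, EASI Algorithm, Linear MMSE Filtering, Maximal Ratio Combining

## 1. INTRODUCTION

Algorithms for independent component analysis (ICA) are often derived without noise and then applied to noisy data. In that setting, the best linear separator in terms of SINR is the linear minimum mean square error (LMMSE) filter [2, 3]. It is natural to ask when an ICA algorithm can come to rest at this filter.

For the EASI algorithm of Cardoso and Laheld [4], the answer was given in [1, Prop. 2 and Remark 3]: orthogonality of the mixing columns is necessary and sufficient. The proof in [1], the only earlier one known to us, has four parts:

1. A lemma solves the generalized eigenvalue problem for orthogonal columns.
2. A second lemma uses the eigenvalue equation to connect orthogonality with uncorrelated outputs, through an intermediate zero-interference condition.
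3. The one-source case, maximal ratio combining (MRC), is settled by a fourth-order moment calculation whose details are left to the reader.
4. That argument is adapted to several sources.

In this paper, both lemmas are replaced by the one-line identity (4), which displays the Gram matrix of the mixing columns inside the covariance of the optimal outputs. The last two parts become a single independence argument. We also prove the LMMSE characterization of the optimal filters, which [1] quotes from the literature.

The ingredients are classical, and our contribution is only the shorter route to the theorem. Identity (4) is a form of the LMMSE error covariance formula familiar from multi-antenna communications (see, e.g., [5]). The same output correlations are studied for large random channels in [6, Appendix A]. The facts that EASI stationarity forces white outputs, and that independent standardized outputs are stationary, go back to [4]. The first fact is also used in [1], as is the observation that orthogonal columns leave only one source in each output.

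## 2. SIGNAL MODEL AND SINR-OPTIMAL FILTERS

Throughout the paper, the observation is

$$
x=As+\eta,\qquad A=[h_1\ \cdots\ h_N]\in\mathbb C^{M\times N}, \tag{1}
$$

where $A$ has rank $N\le M$. The sources $s_1,\dots,s_N$ are independent, with zero mean and unit variance. The noise $\eta$ is independent of $s$ and is zero-mean circular complex Gaussian with covariance $\sigma^2I$, where $\sigma^2>0$. Thus $x$ has the positive definite covariance $C=AA^H+\sigma^2I$.

**Definition 1.** The SINR of a filter $f\in\mathbb C^M\setminus\{0\}$ for source $n$ is

$$
\rho_n(f)=\frac{|f^Hh_n|^2}{f^H(C-h_nh_n^H)f}. \tag{2}
$$

The denominator is at least $\sigma^2\|f\|^2>0$. In [1], a maximizer of $\rho_n$ is called an SINR-maximizing generalized eigenfilter (M-GEF). Put

$$
S=A^HA+\sigma^2I,\qquad W=[w_1\ \cdots\ w_N]=AS^{-1}. \tag{3}
$$

Since $CA=AS$, we have $CW=A$. So $W$ is the LMMSE matrix $C^{-1}A$, denoted by $E$ in [1]. The covariance of the output $W^Hx$ is

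$$
\boxed{\,W^HCW=A^HW=A^HA\,S^{-1}=I-\sigma^2S^{-1}.\,} \tag{4}
$$

**Lemma 1.** *The maximizers of $\rho_n$ are exactly the nonzero multiples of $w_n$.*

*Proof.* We have $Cw_n=h_n\ne0$. The Cauchy–Schwarz inequality for the inner product defined by $C$ gives

$$
\frac{\rho_n(f)}{1+\rho_n(f)}=\frac{|f^HCw_n|^2}{f^HCf}\le w_n^HCw_n,
$$

with equality exactly when $f$ is a multiple of $w_n$. The map $t\mapsto t/(1+t)$ is strictly increasing on $[0,\infty)$. ∎

Hence the demixing matrices whose $n$-th output is SINR-optimal for source $n$, for every $n$, are exactly the matrices $DW^H$ with $D$ diagonal and invertible.

## 3. ICA BY THE EASI ALGORITHM

EASI adapts a matrix $B\in\mathbb C^{L\times M}$ with output $y=Bx$. Its recursion is $B\leftarrow B-\mu U(y)B$, where $\mu$ is a step size and

$$
U(y)=yy^H-I+g(y)y^H-y\,g(y)^H. \tag{5}
$$

As in [1], the nonlinearity is $g(z)=|z|^2z$, applied to each component.

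**Definition 2.** The matrix $B$ is a *stationary point* of EASI if $\mathbb E\{U(Bx)\}=0$.

When $L\ge2$, we assume $\mathbb E|s_n|^3<\infty$ for all $n$. This is implicit in [1], since otherwise the expectation does not exist at the points in question (see Remark 2).

Since $U(y)+U(y)^H=2(yy^H-I)$, every stationary point satisfies

$$
BCB^H=I. \tag{6}
$$

## 4. STATIONARY POINTS UNDER NOISE

### 4.1. Orthogonal Columns and Maximal Ratio Combining

**Proposition 1.** *In model (1), suppose that $A$ has orthogonal columns, and let $N\le L\le M$. Let $u_1,\dots,u_L$ be any orthonormal vectors with $u_n=h_n/\|h_n\|$ for $n\le N$. Put $v_i=\|h_i\|^2+\sigma^2$ for $i\le N$, and $v_i=\sigma^2$ for $i>N$. Then the matrix $B$ with rows $u_i^H/\sqrt{v_i}$ is a stationary point of EASI.*

*Proof.* The outputs are

$$
y_i=\frac{\|h_i\|s_i+u_i^H\eta}{\sqrt{v_i}},
$$

with the source term absent for $i>N$. The vector $(u_i^H\eta)_{i\le L}$ is circular Gaussian with covariance $\sigma^2I$, so its components are independent. It is also independent of $s$. Hence the $y_i$ are independent, with zero mean and unit variance.

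The diagonal entries of (5) are $|y_i|^2-1$, which have mean zero. For $i\neq j$, the $(i,j)$ entry is

$$
y_iy_j^*+g(y_i)\,y_j^*-y_i\,g(y_j)^*. \tag{7}
$$

Each term is a product of two independent integrable factors, at least one of which has mean zero. Thus $\mathbb E\{U(y)\}=0$. ∎

**Remark 1.** For $N=1$ the orthogonality hypothesis is vacuous, and $u_1=h_1/\|h_1\|$ is the MRC filter. This case is [1, Prop. 1], with any number $L\le M$ of outputs and any orthonormal completion of $u_1$.

### 4.2. The Orthogonality Criterion

**Theorem 1** ([1, Prop. 2 and Remark 3]). *Assume model (1), and let EASI have $L=N$ outputs, with the nonlinearity and moment assumption of Section 3. There is an invertible diagonal matrix $D$ for which $DW^H$ is a stationary point if and only if $A$ has orthogonal columns.*

*Proof.* If $DW^H$ is stationary, then (4) and (6) give

$$
I-\sigma^2S^{-1}=(D^HD)^{-1}.
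$$

Hence $S^{-1}$ is diagonal. So is its inverse $S$, and therefore so is $A^HA=S-\sigma^2I$.

Conversely, if $A^HA$ is diagonal, then (3) gives $w_n=h_n/v_n$ with $v_n=\|h_n\|^2+\sigma^2$. For $D=\operatorname{diag}\big(\sqrt{v_n}/\|h_n\|\big)$, the matrix $DW^H$ is the stationary point of Proposition 1 with $L=N$. ∎

**Remark 2.** The necessity proof uses only the covariance of $x$, so it holds for any nonlinearity and needs no Gaussianity. In the sufficiency proof, third moments serve only to make (7) integrable, and they are needed for that purpose. Indeed, (7) equals $y_iy_j^*(1+|y_i|^2-|y_j|^2)$, whose modulus grows like $|y_i|^3$ for each fixed $y_j\ne0$. By independence and Fubini's theorem, its integrability forces $\mathbb E|y_i|^3<\infty$, and hence $\mathbb E|s_i|^3<\infty$ for $i\le N$.

## 5. AN EXAMPLE

Let $\sigma^2=1$ and let $a$ be real. By (4),

$$
A=\begin{bmatrix}1&a\\0&1\end{bmatrix}
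\quad\text{gives}\quad
W^HCW=\frac1{4+a^2}\begin{bmatrix}2&a\\a&2+a^2\end{bmatrix}.
$$

The two SINR-optimal outputs have a correlation coefficient of modulus $|a|/\sqrt{4+2a^2}$, which rescaling cannot change. They can therefore satisfy (6) only when $a=0$, that is, when the columns of $A$ are orthogonal.

## 6. CONCLUSIONS

In model (1), the SINR-optimal outputs have covariance $I-\sigma^2(A^HA+\sigma^2I)^{-1}$. If the columns of $A$ are not orthogonal, these outputs are correlated and cannot come from a stationary point of EASI. If the columns are orthogonal, the outputs are independent, and normalizing them gives a stationary point. This proves the criterion of [1], and Proposition 1 also contains its MRC result. Like the propositions of [1], these statements concern stationarity and make no claim about convergence.
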